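# When Connectivity Determines Implicit Regularization in Matrix Factorization: Exact Boundaries for Rank and Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Zhao and Zhang (2024) proposed that the observation graph decides which completion a matrix factorization model learns from small initialization. They gave a conditional minimum nuclear norm theorem for graphs with complete bipartite components, and left open whether connected graphs lead to minimum rank. We determine the scope of both statements for almost every initial direction. Gradient flow minimizes the nuclear norm for all data if and only if every component is complete bipartite. In that case we prove convergence and compute the limit. For nonzero data with a rank-one completion, the flow minimizes rank if and only if the graph is connected. From rank two onward, connectivity is insufficient. We construct highly connected $d\times d$ patterns and open sets of rank-two ground truths on which the flow converges to a completion of rank $d/4$. The proof follows the trajectory through all $d/4$ saddles without assumptions on its behavior.

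## 1 Introduction

An overparameterized model has many interpolating solutions, and the training dynamics choose among them. For the model $W=AB$ in matrix completion, this choice has been explained both by low nuclear norm (Gunasekar et al., 2017) and by low rank (Arora et al., 2019; Razin and Cohen, 2020; Li et al., 2021). Bai et al. (2024) related the two explanations through the bipartite graph of observed entries. Their experiments suggest two rules.

(i) **Connected observations give minimum rank.** Their Theorem 3 assumes that the trajectory reaches an optimum at every rank. A proof from connectivity is left open.

(ii) **Complete bipartite components give minimum nuclear norm.** Their Theorem 4 assumes that the small-initialization limit exists and fits the data. It does not address whether other graphs have this property.

Our contributions are the following.

(i) We make the nuclear norm theorem unconditional, with an explicit limit and an $O(\alpha^2)$ optimality gap at initialization scale $\alpha$. We also prove its converse: on every other graph, the learned nuclear norm can exceed the minimum by an arbitrary factor (Theorem 3).

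(ii) We settle the minimum rank question. The rule holds at rank one on every connected graph. At rank two it fails on an open set, by a factor linear in the dimension (Theorem 2).

(iii) We give conditions on a chain of saddles under which almost every small initialization traverses the whole chain (Theorem 1). These conditions survive perturbation of the data, and we verify them for our construction.

## 2 Related works

**Norm minimization and rank minimization.** Gunasekar et al. (2017) proved nuclear norm minimization for commuting measurements, assuming convergence. Razin and Cohen (2020) and Li et al. (2021) gave particular completion problems on which it fails. Theorem 3 classifies all observation patterns.

Low-rank recovery from small initialization is known under restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021), and under incoherence with random sampling (Kim and Chung, 2023; Ma and Fattahi, 2024). Shin and Yun (2026) continue the study of connectivity. At depth two, they treat a $2\times2$ matrix with one observed column, and equal-valued diagonal blocks with a structured initialization.

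For rank-one data on arbitrary graphs, the closest work is Ma et al. (2020), who analyze a symmetric model of width one with positive iterates. We borrow their use of positivity and of ratios to the true factor. Minimum rank completion is NP-hard (Peeters, 1996), but this does not decide rule (i), because the limit involved has no time bound.

**Nonlinear dynamics.** Escape along the leading eigendirection was analyzed by Li et al. (2021), Jacot et al. (2021) and Bai et al. (2024). Lemma 1 is a version of their result with parameters. Li et al. pass through later saddles under an alignment assumption on the trajectory. We replace that assumption by spectral gaps and a bound on the time spent near a saddle. For a fully observed block, we use the symmetrized variables of Ye and Du (2021) and a Riccati equation as in Fukumizu (1998).

## 3 Preliminaries

**Matrix completion problem.** The data are the entries of $M\in\mathbb R^{m\times n}$ on a nonempty set $\Omega$. A *completion* is a matrix agreeing with them. We write $X_\Omega$ for $X$ with its entries outside $\Omega$ set to zero. The Euclidean or Frobenius norm is $|\cdot|$, the nuclear norm is $\|\cdot\|_*$, and singular values are $s_1\ge s_2\ge\cdots$.

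**Matrix factorization model.** Let $A\in\mathbb R^{m\times k}$ and $B\in\mathbb R^{k\times n}$ with $k\ge\min(m,n)$. Bai et al. take $m=n=k=d$. Put
$$\theta=\begin{bmatrix}A\\B^\top\end{bmatrix},\qquad J=\operatorname{diag}(I_m,-I_n).$$
We call $\theta$ *balanced* if $\theta^\top J\theta=A^\top A-BB^\top$ vanishes. If $W=E\Sigma F^\top$ is a compact SVD, its balanced factorizations form the compact set
$$\mathcal O(W)=\{UQ:QQ^\top=I\},\qquad U=U(W)=\begin{bmatrix}E\Sigma^{1/2}\\F\Sigma^{1/2}\end{bmatrix}.$$
They satisfy $|\theta|^2=2\|W\|_*$.

**Loss function.** Let $\ell(W)=\frac12|(W-M)_\Omega|^2$ and $f(\theta)=\ell(AB)$. Other normalizations only rescale time. Gradient flow is
$$\dot\theta=G\theta,\qquad G=\begin{bmatrix}0&D\\D^\top&0\end{bmatrix},\qquad D=(M-AB)_\Omega,\qquad\theta(0)=\alpha\theta_0.\tag{1}$$
It exists for all $t\ge0$, since $\int|\dot\theta|^2dt\le f(\theta(0))$. It commutes with right multiplication by orthogonal matrices, and it conserves $\theta^\top J\theta$ (Du et al., 2018).

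**Definition 1 (Learned Completion).** The flow *learns* $\widehat W$ from $\theta_0$ if, for all sufficiently small $\alpha>0$, it converges to a zero $\theta_\infty(\alpha)$ of $f$, and the corresponding products $W_\infty(\alpha)$ tend to $\widehat W$ as $\alpha\to0$.

"Almost every" refers to Lebesgue measure, so our results hold almost surely under Gaussian initialization.

## 4 Connectivity of observation patterns

**Definition 2 (Observation Graph; Bai et al., 2024).** The observation graph is the bipartite graph on rows and columns with edge set $\Omega$, after discarding isolated vertices. A component is *complete* if all entries in its rows and columns are observed.

The flow splits into independent systems, one for each component. Parameters of discarded vertices do not move.

**A connected pattern with two completions.** Let $R\ge4$ be a power of two and $d=4R$. Let $\mathcal H\subset\{\pm1\}^R$ consist of the rows of a Hadamard matrix and their negatives. Index rows and columns by
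$$(\tau,x)\in\{1,2\}\times\mathcal H,\qquad(l,\varepsilon)\in[R]\times\{(1,1),(1,-1),(-1,1),(1,0)\}.$$
The pattern $\Omega_d$ observes an entry exactly when $x_l=\varepsilon_\tau$.

Given positive numbers $\lambda_l$ and $\eta_l$, set $\beta_{l,(1,1)}=1$, and $\beta_{l,\varepsilon}=\eta_l$ for the other three $\varepsilon$. The matrices
$$M^*_{(\tau,x),(l,\varepsilon)}=\lambda_l\beta_{l,\varepsilon}\,\varepsilon_\tau,\qquad V_{(\tau,x),(l,\varepsilon)}=\lambda_l\beta_{l,\varepsilon}\,x_l\tag{2}$$
agree on $\Omega_d$. The first has rank two and the second has rank $R$. We will choose the scales so that the flow learns $V$.

## 5 Training dynamics on connected and disconnected graphs

### 5.1 Connected case

**Proposition 1 (Rank-One Component).** (Proof in Appendix A.2.) Suppose the graph is connected, no row or column is empty, and the observations are nonzero and have a rank-one completion $\bar M$. Let $U=U(\bar M)$. At the origin, $G$ has a simple top eigenvalue, with a unit eigenvector $w$ having the signs of $U$. If $Z=w^\top\theta_0\ne0$, then the flow learns $\bar M$, and $\theta_\infty(\alpha)\to UQ$ with $Q=Z/|Z|$.

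**Proposition 2 (Complete Component).** (Proof in Appendix A.3.) Suppose $M$ is fully observed. Let $U=U(M)$, and suppose $Z=U^\top\theta_0$ has full row rank. Group equal singular values of $M$ into blocks, in decreasing order. Write uniquely $Z=LQ$, where $QQ^\top=I$ and $L$ is block lower triangular with symmetric positive definite diagonal blocks. Then the flow learns $M$, and $\theta_\infty(\alpha)\to UQ$.

For distinct singular values, $Q$ is the Gram–Schmidt orthonormalization of the rows of $Z$.

### 5.2 Disconnected case

The limits of the individual factors determine the entries between components.

**Corollary 1 (Explicit Limit).** Suppose each component $p$ is of one of the two types above. Let its completed block be $M_p=E_p\Sigma_pF_p^\top$, of rank $r_p$, and let $Q_p$ be given by the relevant proposition. For almost every $\theta_0$, the flow learns the matrix with blocks
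$$\widehat W_{pq}=E_p\Sigma_p^{1/2}Q_pQ_q^\top\Sigma_q^{1/2}F_q^\top\tag{3}$$
and zeros in empty rows and columns. Its rank is $\sum_pr_p$.

*Proof.* The linear map from $\theta_0$ to the stack of the $Z_p$ is onto, and $\sum r_p\le k$. So this stack has full row rank almost everywhere, and so does the stack of the $Q_p$. Apply the propositions to each component. ∎

Formula (3) accounts for the seed-dependent outputs that Bai et al. observed on disconnected graphs.

## 6 Analysis of saddle traversal and implicit regularization

### 6.1 Characterization of training dynamics

**Lemma 1 (Escape from a Critical Point).** (Proof in Appendix A.1.) Let $\theta_c$ be critical. Suppose $-\nabla^2f(\theta_c)$ has top eigenvalue $\sigma>0$, with eigenprojector $\Pi$.

(i) For each $v=\Pi v$, there is a unique solution with $\zeta_v(t)=\theta_c+e^{\sigma t}v+O(e^{2\sigma t})$ as $t\to-\infty$.

(ii) If $\rho\to0$ and $y_\rho\to y$, the solution equal to $\theta_c+\rho y_\rho$ at time $\sigma^{-1}\log\rho$ converges to $\zeta_{\Pi y}$, uniformly from that time up to any fixed time.

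(iii) The solution $\zeta_v$ depends continuously on $(M,\theta_c,v)$, uniformly on each half-line $(-\infty,t_1]$.

Call $W$ a *stable point of rank $j$* if it is a critical point of $\ell$ on the manifold of rank-$j$ matrices, with positive definite Hessian there. The origin is stable of rank zero. At a stable point, put $\theta_c=(U,0)$ with $U=U(W)$, and split $y=(y',y'')$ after its first $j$ columns. Then $GU=0$ and
$$f(\theta_c+y)=f(\theta_c)+\tfrac12q(y')-\tfrac12\langle y'',Gy''\rangle+O(|y|^3).\tag{4}$$
The quadratic form $q\ge0$ is the pullback of that Hessian. It vanishes exactly when $y'$ leaves the product unchanged to first order.

Suppose $\sigma=s_1(D)>s_2(D)$, and let $w$ be a top unit eigenvector of $G$. By (4), the top eigenvalue of $-\nabla^2f(\theta_c)$ is $\sigma$, with eigenspace $\{(0,wz^\top):z\in\mathbb R^{k-j}\}$. Up to rotation and time shift, all nonzero choices of $z$ give the same solution $\zeta$. We call it the *escape orbit* of $W$. It is balanced and uses only $j+1$ columns.

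**Lemma 2 (Time Spent Near a Saddle).** (Proof in Appendix A.4.) For each $\Lambda\ge1$ there is $K(\Lambda)\ge1$, depending otherwise only on $m,n,k$, with the following property. Let all observations have absolute value at most one. Let $W$ be stable of rank at most $k-2$, with $\sigma=s_1(D)>s_2(D)$. There is $\rho_0>0$ such that, for almost every $\theta_0$ and all sufficiently small $\alpha$, no time $t\le\Lambda\log(1/\alpha)$ satisfies both
$$|\theta|\le\Lambda\ \text{ on }[0,t],\qquad\operatorname{dist}(\theta,\mathcal O(W))\le\rho_0\ \text{ on }\Big[t,\ t+\frac{K(\Lambda)}\sigma\log\frac1\alpha\Big].$$

Set $\gamma(\Lambda)=1/(6kK(\Lambda))$.

**Definition 3 (Ladder).** Let all observations have absolute value less than one. A *ladder* of height $p<k$ consists of stable points $W_0,\dots,W_p$ of ranks $0,\dots,p$, and numbers $1=\Lambda_0<\dots<\Lambda_p$, such that for each $j<p$:

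(i) the residual $D_j$ at $W_j$ satisfies $s_2(D_j)<\gamma(\Lambda_j)s_1(D_j)$;

(ii) the product along the escape orbit $\zeta_j$ of $W_j$ converges to $W_{j+1}$;

(iii) $\Lambda_{j+1}>\sup_t|\zeta_j(t)|$ and $\Lambda_{j+1}>\Lambda_j+K(\Lambda_j)/s_1(D_j)$.

**Theorem 1 (Ladder Traversal).** (Proof in Appendix A.5.) Suppose the data have a ladder.

(i) If $\ell(W_p)=0$, the flow learns $W_p$ from almost every $\theta_0$.

(ii) All sufficiently close data have a ladder with the same $\Lambda_j$. Its $j$-th point is the unique critical point of their loss near $W_j$ on the rank-$j$ manifold.

### 6.2 Implicit regularization analysis

**Theorem 2 (Minimum Rank).** (Proof in Appendix A.6.)

(i) Let $\Omega$ be any pattern. Suppose the observations are nonzero and have a rank-one completion. From almost every $\theta_0$, the flow learns a completion whose rank is the number of components. It therefore attains minimum rank if and only if the graph is connected.

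(ii) Let $d\ge16$ be a power of two and let $k\ge d$. The pattern $\Omega_d$ has $7d^2/16$ entries, has no empty row or column, and is $(d/4)$-vertex-connected. There is a nonempty open set $\mathcal U\subset\mathbb R^{\Omega_d}$ of data, all with nonzero entries, such that:

- $\mathcal U$ contains the observations of a rank-two matrix;
- for all data in $\mathcal U$, the flow learns a completion of rank exactly $d/4$ from almost every $\theta_0$.

Every rank-two matrix is a limit of rank-$r$ matrices for $2\le r\le d$. So rank minimization fails on a nonempty relatively open set of rank-$r$ ground truths for every $2\le r<d/4$. No completion has rank above $d$, so the learned rank is within a factor of four of the worst possible.

The saddles in this construction satisfy Assumptions 1 and 2 of Bai et al., and the limit exists and interpolates. Even under these conditions, connectivity cannot replace the optimality hypothesis of their Theorem 3.

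**Theorem 3 (Minimum Nuclear Norm Characterization).** (Proof in Appendix A.7.) Let $\mathrm{OPT}$ be the least nuclear norm of a completion.

(i) Suppose every component is complete. For all data and almost every $\theta_0$, the flow learns the matrix (3), and its nuclear norm is $\mathrm{OPT}$. Whenever the flow converges to a zero of $f$, in particular for all sufficiently small $\alpha$,
$$0\le\|W_\infty(\alpha)\|_*-\mathrm{OPT}\le\tfrac12\alpha^2|\theta_0|^2.$$

(ii) Suppose some component is not complete. For every $C$, there is a nonempty relatively open set of rank-one ground truths for which the flow learns, from almost every $\theta_0$, a completion with $\|\widehat W\|_*>C\cdot\mathrm{OPT}$.

## 7 Conclusion and future work

Complete bipartite components are exactly the patterns on which the model always minimizes the nuclear norm. Connectivity characterizes rank minimization for nonzero rank-one data, but it allows a learned rank linear in $d$ when a rank-two completion exists.

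These results concern gradient flow as $\alpha\to0$. Our counterexample uses widely separated scales, and we do not estimate the size of $\mathcal U$ or the required $\alpha$. It is therefore compatible with the success seen in small random experiments. It remains to determine which graphs guarantee minimum rank for generic data of a given rank $r\ge2$.

## Appendix A: Proofs of theoretical results

Differential inequalities for norms are understood almost everywhere in time.

### A.1 Dynamics near critical points

We use the gradient inequality of Łojasiewicz (1963). If a real analytic function $f$ is constant on a compact set $\mathcal O$, and $g=f-f(\mathcal O)$, then $|\nabla f|\ge c|g|^{1-\beta}$ near $\mathcal O$ for some $c>0$ and $\beta\in(0,1)$. Differentiating $\operatorname{sign}(g)|g|^\beta$ along the flow shows that any trajectory segment in this neighborhood satisfies
$$\text{length}\le C\sup_{\text{segment}}|g|^\beta.\tag{5}$$

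**Lemma A.1 (Stability of Zeros; cf. Absil and Kurdyka, 2006).** Suppose $f(\theta_*)=0$, and a sequence of trajectories passes through points tending to $\theta_*$. Then all but finitely many converge to zeros of $f$, and their limits tend to $\theta_*$.

*Proof.* After these points, $0\le f\le o(1)$. By (5), the trajectories stay near $\theta_*$ and have remaining length $o(1)$. Their limits are critical, so the gradient inequality forces $f=0$ there. ∎

*Proof of Lemma 1.* Put $x=\theta-\theta_c$ and $H=-\nabla^2f(\theta_c)$. Near $\theta_c$ we have $\dot x=Hx+O(|x|^2)$, so $\frac d{dt}|x|\le\sigma|x|+C|x|^2$. As long as $|x(0)|e^{\sigma s}$ is below a small constant, comparison and variation of constants give
$$|x(s)|\le2|x(0)|e^{\sigma s},\qquad|x(s)-e^{sH}x(0)|\le C|x(0)|^2e^{2\sigma s}.$$

Take $x(0)=\rho y_\rho$ and $s=t-\sigma^{-1}\log\rho$. Then $e^{sH}x(0)\to e^{\sigma t}\Pi y$. Subsequential limits of these solutions exist, and each has the expansion in (i) with $v=\Pi y$.

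The difference $\Delta$ of two solutions with that expansion satisfies $\frac d{dt}|\Delta|\le(\sigma+Ce^{\sigma t})|\Delta|$ for very negative $t$. Hence $|\Delta(t)|\le Ce^{\sigma(t-s)}|\Delta(s)|\to0$ as $s\to-\infty$. This proves (i) and the convergence in (ii). The convergence is uniform because both solutions are within $O(e^{\sigma t})$ of $\theta_c$ at early times.

All constants are locally uniform in $(M,\theta_c,v)$, and $\sigma$ is continuous. Compactness and uniqueness give (iii). ∎

By (ii), $\zeta_v$ lies in every invariant affine subspace containing $\theta_c$ and $\theta_c+v$.

### A.2 Rank-one components

*Proof of Proposition 1.* After changing signs of rows and columns, $\bar M=uv^\top$ with $u,v>0$. At the origin, $G$ is nonnegative and irreducible. By the Perron–Frobenius theorem, its top eigenvalue is simple and $w>0$.

Let $(a(t),b(t))\in\mathbb R^m\times\mathbb R^n$ be the width-one escape orbit in direction $w$. It is balanced, and it is positive for very negative $t$. The ratios $\xi_i=a_i/u_i$ and $\psi_j=v_j/b_j$ satisfy
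$$\dot\xi_i=\sum_{j:(i,j)\in\Omega}b_j^2(\psi_j-\xi_i),\qquad\dot\psi_j=\sum_{i:(i,j)\in\Omega}u_ia_i\psi_j(\xi_i-\psi_j).$$
The weights are positive. So the largest of all the ratios is nonincreasing, and the smallest is nondecreasing. The forward orbit therefore stays in a compact subset of the positive orthant.

Its limit points are critical. At a critical point, every neighbor of a vertex with maximal ratio has the same ratio. By connectivity all ratios agree, and $ab^\top=uv^\top$. Balance and positivity determine this point, so
$$\text{the width-one escape orbit converges to }U.\tag{6}$$

At width $k$ we have $\Pi\theta_0=wZ$, and $\zeta_{wZ}$ is a time shift of this orbit multiplied by $Q$. By Lemma 1(ii), the trajectories from $\alpha\theta_0$ pass through points tending to $UQ$. Apply Lemma A.1. ∎

### A.3 Complete components

*Proof of Proposition 2.* If $M=0$, use Lemma A.1. Otherwise let $\sigma_1>\dots>\sigma_s>0$ be the distinct singular values, and let $T=2\sigma_s^{-1}\log(1/\alpha)$. The constants below depend only on $M$ and $\theta_0$, and the estimates hold on $[0,T]$.

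**Step 1: reduction.** The conserved matrix $\Xi=\theta^\top J\theta$ is $O(\alpha^2)$. The loss bounds $AB$, and
$$|A^\top A|^2+|BB^\top|^2=|\Xi|^2+2|AB|^2.$$
Thus $\theta=O(1)$. Put $X=(E^\top A+F^\top B^\top)/\sqrt2$ and $Y=(E^\top A-F^\top B^\top)/\sqrt2$. Then
$$\dot X=\Sigma X-\tfrac12X\theta^\top\theta+\tfrac12Y\Xi,\qquad\dot Y=-\Sigma Y-\tfrac12Y\theta^\top\theta+\tfrac12X\Xi.$$

The second equation gives $Y=O(\alpha)$. The matrix $A_\perp=(I-EE^\top)A$ satisfies $\dot A_\perp=-A_\perp BB^\top$, so it remains $O(\alpha)$. The same holds for $(I-FF^\top)B^\top$. Hence $\theta^\top\theta=X^\top X+O(\alpha^2)$.

The $c$-th row block of $X$ satisfies $\frac d{dt}|X_c|\le\sigma_c|X_c|+O(\alpha^3)$. Let $S(t)$ be diagonal, with value $\min(1,\alpha e^{\sigma_ct})$ on block $c$, and let $\Gamma=XX^\top$. We obtain
$$X=S\,O(1),\qquad\dot X=(\Sigma-\tfrac12\Gamma)X+S\,O(\alpha^2).\tag{7}$$

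**Step 2: the Gram matrix.** While $S\Gamma^{-1}S$ stays below any fixed bound, (7) gives
$$\tfrac d{dt}\Gamma^{-1}=-\Sigma\Gamma^{-1}-\Gamma^{-1}\Sigma+I+S^{-1}O(\alpha^2)S^{-1}.$$
For $u\le t$ we have $S(t)e^{-\Sigma(t-u)}\preceq S(u)$. Integration therefore yields
$$S\Gamma^{-1}S=Se^{-\Sigma t}\Gamma(0)^{-1}e^{-\Sigma t}S+S^2(2\Sigma)^{-1}(I-e^{-2\Sigma t})+O(\alpha^2t).\tag{8}$$
The rank assumption gives $\Gamma(0)^{-1}=O(\alpha^{-2})$, and $Se^{-\Sigma t}\preceq\alpha I$. The first two terms are thus bounded independently of the assumed bound. A continuity argument proves (8), and $S\Gamma^{-1}S=O(1)$, on all of $[0,T]$. In particular, $\Gamma(T)\to2\Sigma$.

**Step 3: the orthonormal frame.** Factor $X=L(t)Q(t)$ as in the proposition. Then $Q(0)=Q$, $L=S\,O(1)$ and $L^{-1}S=O(1)$.

Split the indices into two groups after block $c$. From $(\Gamma^{-1}L)_{21}=(L^{-\top})_{21}=0$ we get
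$$L_{21}=-L_{22}L_{22}^\top(\Gamma^{-1})_{21}L_{11}.$$
By (8), $L_{21}=O(\alpha^{-1}e^{-\sigma_ct}+\alpha^2t)$. By (7), also $L_{21}=O(\alpha e^{\sigma_{c+1}t})$. Use the second bound before time $2\log(1/\alpha)/(\sigma_c+\sigma_{c+1})$ and the first bound afterward. This shows that every off-diagonal block of $L$ is $O(\alpha^\kappa)$ for some $\kappa\in(0,1)$.

Return to the blocks of equal singular values. Equation (7) becomes
$$L^{-1}\dot LQ+\dot Q=(L^{-1}\Sigma L-\tfrac12L^\top L)Q+O(\alpha^2).$$
It gives $\dot Q(I-Q^\top Q)=O(\alpha^2)$. The matrix $\Theta=\dot QQ^\top$ is skew-symmetric. Both $L^{-1}\dot L$ and $L^{-1}\Sigma L$ are block lower triangular, so the off-diagonal blocks of $\Theta$ are $O(\alpha^\kappa)$. On the diagonal,
$$L_{cc}^{-1}\dot L_{cc}+\Theta_{cc}=\sigma_cI-\tfrac12L_{cc}^2+O(\alpha^\kappa).$$
Multiply on the left by the symmetric matrix $L_{cc}$ and subtract the transpose:
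$$L_{cc}\Theta_{cc}+\Theta_{cc}L_{cc}=O(|L_{cc}|\alpha^\kappa).$$
The matrix $L_{cc}$ is positive definite with bounded condition number, so $\Theta_{cc}=O(\alpha^\kappa)$.

Thus $Q(T)-Q(0)=O(\alpha^\kappa T)\to0$, while $L(T)\to(2\Sigma)^{1/2}$. It follows that $\theta(T)\to UQ$. Apply Lemma A.1. ∎

### A.4 Time spent near a saddle

*Proof of Lemma 2.* Let $N=(m+n)k$. Let $L$ be a Lipschitz constant of $\nabla f$ on the ball of radius $\Lambda+1$, valid for all data bounded by one. Set $K=2N(L\Lambda+1)$.

**Step 1: points that linger form a thin set.** Fix $\theta_c\in\mathcal O(W)$. The projector $\Pi$ has rank at least two. Let $\sigma'<\sigma$ be the next eigenvalue of $-\nabla^2f(\theta_c)$, and take $0<4\epsilon<\min(\sigma,\sigma-\sigma')$. Choose $r\le1/4$ so that, on the ball $B(\theta_c,2r)$, the Hessian is within $\epsilon$ of its value at $\theta_c$. By symmetry, one $r$ works for all $\theta_c$.

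For the difference $\Delta$ of two solutions in this ball, put $a=|\Pi\Delta|$ and $b=|(I-\Pi)\Delta|$. Then
$$\dot a\ge\sigma a-\epsilon(a+b),\qquad\dot b\le\sigma'b+\epsilon(a+b).$$
The inequality $a\ge b$ is preserved, and it implies $\dot a\ge\sigma a/2$.

Let $\mathcal S_T$ be the set of points whose solutions stay in the ball for time $T$, and let $\delta=e^{-\sigma T/2}$. Any two points of $\mathcal S_T$ satisfy $a\le\max(b,4r\delta)$. Partitioning $\ker\Pi$ into cubes of side $\delta$ covers $\mathcal S_T$ by $O(\delta^{-(N-2)})$ sets of diameter $O(\delta)$.

Fix a finite $r$-net of $\mathcal O(W)$. By (5), for small $\rho_0$, every trajectory segment within distance $\rho_0$ of $\mathcal O(W)$ lies in one ball $B(\theta_c,2r)$ centered on this net.

**Step 2: pulling back to initial directions.** Fix $c>0$ and consider $|\theta_0|\ge c$. Suppose the excluded event occurs for some $\alpha\in[e^{-\nu-1},e^{-\nu}]$, with $\nu$ a large integer. Then $\theta(\lceil t\rceil)$ belongs to one of the finitely many sets $\mathcal S_T$ with $T=K\nu/\sigma-1$. Also $|\theta|\le\Lambda+1$ up to time $\lceil t\rceil$, and there are $O(\nu)$ possible values of $\lceil t\rceil$.

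Fix this value and one covering set. By Grönwall's inequality in reverse time, the corresponding initial points $\alpha\theta_0$ form a set of diameter $O(\delta e^{L\Lambda\nu})$. Their directions on the unit sphere form a set of diameter $O(\delta e^{(L\Lambda+1)\nu})$.

Since $\delta=O(e^{-K\nu/2})$, all such directions together have outer measure
$$O\Big(\nu\,\delta^{-(N-2)}\big(\delta e^{(L\Lambda+1)\nu}\big)^{N-1}\Big)=O\big(\nu e^{-(L\Lambda+1)\nu}\big).$$
This is summable in $\nu$. Apply the Borel–Cantelli lemma, and let $c\to0$ along a sequence. ∎

### A.5 Ladder traversal

*Proof of Theorem 1(i).* Fix $\theta_0$ outside the null sets of Lemma 2 for the pairs $(W_j,\Lambda_j)$, $j<p$. We prove by induction that every sequence $\alpha\to0$ has a subsequence and times $t_\alpha\le\Lambda_j\log(1/\alpha)$ with
$$\sup_{[0,t_\alpha]}|\theta|\le\Lambda_j,\qquad\operatorname{dist}(\theta(t_\alpha),\mathcal O(W_j))\to0,\qquad s_{j+1}(\theta(t_\alpha))=O(\alpha^{1-j/k}).\tag{9}$$
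For $j=0$, take $t_\alpha=0$. For $j=p$, (9) and Lemma A.1 prove the assertion, because the sequence was arbitrary.

Assume (9) for some $j<p$. Let $U,\theta_c,\sigma,w,\Pi$ and $G_j$ refer to $W_j$, and write $K=K(\Lambda_j)$ and $\gamma=\gamma(\Lambda_j)$.

**Step 1: only one new direction becomes large.** Fix $\rho\le\rho_0$ so small that $\|G-G_j\|_{\rm op}\le\gamma\sigma$ within distance $\rho$ of $\mathcal O(W_j)$. Let $t'_\alpha$ be the first time after $t_\alpha$ at which this distance equals $\rho$. Lemma 2 gives
$$t'_\alpha-t_\alpha\le K\sigma^{-1}\log(1/\alpha).$$

Let $\Psi$ be the propagator of $\dot x=G(t)x$ over this interval, so that $\theta(t'_\alpha)=\Psi\theta(t_\alpha)$. Put $a(x)=|w^\top x|$ and $b(x)=|x-ww^\top x|$. The eigenvalues of $G_j$ on $w^\perp$ are at most $\gamma\sigma$. Along solutions,
$$\dot a\ge\sigma a-\gamma\sigma(a+b),\qquad\dot b\le\gamma\sigma b+\gamma\sigma(a+b).$$
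Since $\gamma\le1/5$, these give $\frac d{dt}(b-a)\le3\gamma\sigma(b-a)$. Since $3\gamma K=1/(2k)$,
$$b(\Psi x)\le a(\Psi x)+\alpha^{-1/(2k)}|x|.\tag{10}$$
Restricting to the hyperplane $w^\top\Psi x=0$ shows that $s_2(\Psi)\le\alpha^{-1/(2k)}$. Therefore
$$s_{j+2}(\theta(t'_\alpha))\le s_2(\Psi)\,s_{j+1}(\theta(t_\alpha))=O(\alpha^{1-j/k-1/(2k)}).\tag{11}$$

**Step 2: the exit point.** Rotate the columns so that $\theta_c=(U,0)$ is a nearest point of $\mathcal O(W_j)$ to $\theta(t'_\alpha)$. Along a subsequence, $\theta(t'_\alpha)\to\theta_c+\rho y$ with $|y|=1$. Then:

- $\theta_c^\top y$ is symmetric, by the nearest-point condition. Thus $U^\top y'$ is symmetric and $U^\top y''=0$.
- $\theta_c+\rho y$ is balanced, by conservation.
- $f(\theta_c+\rho y)\le f(\theta_c)$, by monotonicity of the loss.

Apply (10) to $x=\theta(t_\alpha)z$, where $z$ is a unit vector in the span of the last $k-j$ right singular vectors of $\theta(t_\alpha)$. By (9), the error term tends to zero. After a further subsequence, we obtain a $(k-j)$-dimensional space of vectors $z=(z',z'')$ for which
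$$x=Uz'+\rho y'z'+\rho y''z''\quad\text{satisfies}\quad|x|\le\sqrt2\,|w^\top x|.$$
Because $U^\top w=0$ and $U^\top y''=0$, this implies
$$|Uz'|+\rho|y''z''|\le4\rho|z'|+2\rho|w^\top y''z''|.$$
The matrix $U$ has full column rank. For small $\rho$, the map $z\mapsto z''$ is therefore injective on this space, and hence onto $\mathbb R^{k-j}$. The same inequality gives $|y''z''|\le2|w^\top y''z''|$ for all $z''$. Thus
$$|y''|\le2|\Pi y|.\tag{12}$$

**Step 3: the exit has a leading component.** Take a sequence $\rho\to0$, using a diagonal subsequence of $\alpha$, such that the vectors $y=y_\rho$ converge to a unit vector $y_*$. Then $y_*$ satisfies (12), and $U^\top y_*'$ is symmetric. Balance makes $U^\top Jy_*'$ skew-symmetric. By (4), $q(y_*')\le\langle y_*'',G_jy_*''\rangle$.

Suppose $\Pi y_*=0$. Then $y_*''=0$ and $q(y'_*)=0$. So $y'_*$ leaves the product unchanged to first order. In terms of the factors of $U$, it has the form $\delta A=AC$, $\delta B=-CB$ for some $C\in\mathbb R^{j\times j}$. Hence
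$$U^\top y_*'=\Sigma(C-C^\top),\qquad U^\top Jy'_*=\Sigma(C+C^\top).$$
The symmetry conditions say that both $C-C^\top$ and $C+C^\top$ solve $\Sigma X+X\Sigma=0$. Since $\Sigma\succ0$, we get $C=0$, contradicting $|y_*|=1$. Thus $\Pi y_*\ne0$.

**Step 4: arrival.** By Lemma 1(ii), the solutions from $\theta_c+\rho y_\rho$ converge to the escape orbit of $W_j$. Given $\delta>0$, choose $\rho$ small and $T$ finite so that this solution is within $\delta$ of $\mathcal O(W_{j+1})$ after time $T$, and has norm below $\Lambda_{j+1}$ throughout. We also require $|\theta_c|+\rho<\Lambda_{j+1}$.

For small $\alpha$, continuous dependence puts $\theta(t'_\alpha+T)$ within $2\delta$ of $\mathcal O(W_{j+1})$, with $|\theta|\le\Lambda_{j+1}$ up to that time. Definition 3(iii) gives $t'_\alpha+T\le\Lambda_{j+1}\log(1/\alpha)$.

The loss bounds $G$, so during the extra time $T$ singular values grow by at most a factor independent of $\alpha$. By (11), $s_{j+2}(\theta(t'_\alpha+T))\le\alpha^{1-(j+1)/k}$ for small $\alpha$. A diagonal choice with $\delta\to0$ proves (9) for $j+1$. ∎

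*Proof of Theorem 1(ii).* The implicit function theorem continues each $W_j$ to a stable point $W_j'$, locally unique among critical points. The strict inequalities involving residuals persist. The factor $U$, up to rotation, and the vector $w$ can be chosen close to the original ones. By Lemma 1(iii), the escape orbits then remain uniformly close up to any fixed time.

In a chart of the rank-$(j+1)$ manifold, take a small closed ball around $W_{j+1}$ on which $\ell$ has positive definite Hessian and $2\|W\|_*<\Lambda_{j+1}^2$. At some finite time, the product along $\zeta_j$ lies inside this ball, with loss below the minimum on its boundary. These facts persist for nearby data.

The product along the perturbed orbit has rank at most $j+1$, so it can leave the ball only through its boundary. Monotonicity of the loss prevents this. By balance, the orbit stays below $\Lambda_{j+1}$ in norm. Its limit points are critical for $f$. At width $j+1$, the product map is a submersion onto the rank-$(j+1)$ manifold at these points. Their products are therefore critical on that manifold, and equal $W'_{j+1}$. ∎

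### A.6 Minimum rank

*Proof of Theorem 2.* Part (i) is Corollary 1 with every $r_p=1$. For part (ii), we use the notation of Section 4.

**Step 1: the pattern.** Call the four columns $(l,\varepsilon)$ *block $l$*. It partitions the rows into four *classes*
$$C_l(\tau,s)=\{(\tau,x):x_l=s\},\qquad\tau\in\{1,2\},\ s=\pm1.$$
Each class contains exactly one of $\pm x$ for every row $x$ of the Hadamard matrix. So it has $R$ elements, and
$$\sum_{C_l(\tau,s)}xx^\top=RI,\qquad\sum_{C_l(\tau,s)}x_q=s\sum_{C_l(\tau,s)}x_qx_l=0\quad(q\ne l).\tag{13}$$
The columns of block $l$ observe the following classes.

| $\varepsilon$ | Observed rows |
|---|---|
| $(1,1)$ | $C_l(1,+)\cup C_l(2,+)$ |
| $(1,-1)$ | $C_l(1,+)\cup C_l(2,-)$ |
| $(-1,1)$ | $C_l(1,-)\cup C_l(2,+)$ |
| $(1,0)$ | $C_l(1,+)$ |

Thus $|\Omega_d|=7R^2$, and each block alone connects all rows. Deleting fewer than $R$ vertices leaves some block intact and every class nonempty. The graph therefore remains connected.

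Let $h_l(\tau,x)=x_l$. Let $v_l$ equal $\beta_{l,\varepsilon}$ on block $l$ and zero elsewhere. Define
$$V_p=\sum_{l\le p}\lambda_lh_lv_l^\top.$$
The $h_l$ are orthogonal and the $v_l$ have disjoint supports. So $V_p$ has rank $p$, and $V_R=V$.

**Step 2: restriction to $\Omega_d$ is injective on the tangent space at $V_p$.** A tangent vector to the rank-$p$ manifold has entries
$$Z_{(\tau,x),(l,\varepsilon)}=\beta_{l,\varepsilon}\,\xi_l(\tau,x)+\langle y_{l,\varepsilon},x\rangle,$$
where $y_{l,\varepsilon}\in\mathbb R^p\times\{0\}$ and the first term is absent for $l>p$. Suppose $Z$ vanishes on $\Omega_d$.

By (13), the vectors $x$ in any class span $\mathbb R^R$. For $l>p$, this gives $y_{l,\varepsilon}=0$. For $l\le p$, two columns sharing a class must have the same vector $y_{l,\varepsilon}/\beta_{l,\varepsilon}$. By the table, all four columns have a common such vector $y_l$. They cover all rows, so $\xi_l(\tau,x)=-\langle y_l,x\rangle$ everywhere. Hence $Z=0$.

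It follows that $V_p$ is a stable point for the data $M^{(p)}=(V_p)_{\Omega_d}$. Indeed, its loss is zero and the Hessian on its tangent space is $|Z_{\Omega_d}|^2$.

**Step 3: building the ladder.** We choose the scales inductively so that $V_0,\dots,V_p$ is a ladder for $M^{(p)}$. The case $p=0$ is trivial.

Given the ladder for some $p<R$, first set $\eta_{p+1}=\gamma(\Lambda_p)/2$. Then take $\lambda_{p+1}\in(0,1)$ small enough for Theorem 1(ii) to apply to $M^{(p+1)}$.

The change in the data is $D=(\lambda_{p+1}h_{p+1}v_{p+1}^\top)_{\Omega_d}$. It is supported on block $p+1$, and each of its columns is constant on the classes of that block. By (13), every matrix $D$ with these two properties satisfies
$$D^\top h_q=0,\qquad Dv_q=0\qquad(q\le p).\tag{14}$$
Thus $V_0,\dots,V_p$ remain critical on their manifolds. By local uniqueness, they are the points of the continued ladder.

The new residual at $V_p$ is $D$. Its column $(p+1,(1,1))$ has norm $\lambda_{p+1}\sqrt{2R}$. Its other columns together have Frobenius norm $\lambda_{p+1}\eta_{p+1}\sqrt{5R}$. Therefore
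$$s_2(D)/s_1(D)\le\sqrt{5/2}\,\eta_{p+1}<\gamma(\Lambda_p).$$

To find the escape orbit, let $\mathcal L$ be the space of vectors $z=(a,b)$ with $a$ constant on the classes of block $p+1$ and $b$ supported on that block. At $\theta=(U(V_p),z)$, the residual is
$$(\lambda_{p+1}h_{p+1}v_{p+1}^\top-ab^\top)_{\Omega_d}.$$
It has the two properties used in (14). Hence $G\,U(V_p)=0$ and $Gz\in\mathcal L$. This affine space is therefore invariant, and on it $z$ follows the width-one flow for block $p+1$ alone. The top eigenvector $w$ at $V_p$ lies in the range of $G$, which is contained in $\mathcal L$.

Block $p+1$ is connected and carries nonzero rank-one data. By (6), the product along the escape orbit converges to
$$V_p+\lambda_{p+1}h_{p+1}v_{p+1}^\top=V_{p+1}.$$
This point is stable by Step 2. Choosing $\Lambda_{p+1}$ large enough completes the induction.

**Step 4: an open set of data.** The manifold of $d\times d$ matrices of rank $R$ has dimension
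$$R(2d-R)=7R^2=|\Omega_d|.$$
By Step 2 and the inverse function theorem, all data near $M^{(R)}$ have an exact rank-$R$ completion near $V_R$. By Theorem 1(ii), they also have a ladder. Local uniqueness makes this completion its last point. Since $R<k$, Theorem 1(i) shows that the flow learns it from almost every $\theta_0$.

Take $\mathcal U$ to be such a neighborhood, small enough that every observation is nonzero. By (2), it contains $M^{(R)}=(M^*)_{\Omega_d}$, and $M^*$ has rank two. ∎

### A.7 Minimum nuclear norm

*Proof of Theorem 3.* (i) Corollary 1 gives convergence and the limit. The block matrix $\bigoplus_pE_pF_p^\top$ is supported on $\Omega$ and has operator norm at most one. Its inner product with any completion is $\sum_p\|M_p\|_*$. Hence $\mathrm{OPT}\ge\sum_p\|M_p\|_*$.

Consider a limit point of the flow with zero loss, and put $X=A_p^\top A_p$ and $Y=B_pB_p^\top$. The matrices $M_p=A_pB_p$ and $X^{1/2}Y^{1/2}$ have the same nonzero singular values. The inequality of Powers and Størmer (1970) states that $|X^{1/2}-Y^{1/2}|^2\le\|X-Y\|_*$ for positive semidefinite $X$ and $Y$. Since $X-Y$ is conserved within the component,
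$$|A_p|^2+|B_p|^2=2\operatorname{tr}(X^{1/2}Y^{1/2})+|X^{1/2}-Y^{1/2}|^2\le2\|M_p\|_*+\alpha^2|\theta_{0,p}|^2.$$
Sum over the components and add the unchanged parameters of empty rows and columns. This gives
$$\|W_\infty(\alpha)\|_*\le\tfrac12|\theta_\infty(\alpha)|^2\le\mathrm{OPT}+\tfrac12\alpha^2|\theta_0|^2.$$
The lower bound holds because $W_\infty(\alpha)$ is a completion. Letting $\alpha\to0$ gives $\|\widehat W\|_*=\mathrm{OPT}$.

(ii) Choose an unobserved entry $(i,j)$ whose row and column lie in one component. Let $M=uv^\top$, where $u_i=v_j=1$ and all other coordinates equal $\delta\in(0,1)$. Every observation lies in $(0,\delta]$, so $\mathrm{OPT}\le\|M_\Omega\|_*\le\delta|\Omega|$.

By Corollary 1, the learned matrix agrees with $M$ on the block of that component. Thus $\|\widehat W\|_*\ge|\widehat W_{ij}|=1$. For small $\delta$ we have $|M_{ij}|>C\|M_\Omega\|_*$. This strict inequality, and the absence of zero entries, persist for nearby rank-one matrices. ∎
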